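# The Limits of Learning to Influence in Undirected Networks with Restricted Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization when the network is unknown and each sample reveals only a seed set and the size of the cascade it caused. Balkanski, Immorlica, and Singer obtained a constant factor approximation for undirected networks made of disjoint communities that stay away from the percolation threshold, provided seeds are not ubiquitous. The known impossibility results come from coverage functions and use directed edges. They leave open how much of this guarantee survives on other undirected networks.

We answer this question when the seeds, both in the samples and in the solution, are restricted to a given set of candidates. For a budget $k$ and a bounded product distribution with expected seed set size $k$, the best worst-case ratio achievable from polynomially many samples is $k^{-1/2+o(1)}$. Our main result is the lower bound, which is information theoretic. It is built on a stochastic block model with barely subcritical communities and sparse inter-community edges. The case where every node is a candidate remains open.

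## 1 Introduction

Influence maximization asks for $k$ seeds that start the largest expected cascade. When the network is known, the greedy algorithm is a $1-1/e-\epsilon$ approximation [KKT03]. In *learning to influence*, introduced by Balkanski, Immorlica, and Singer [BIS17], the algorithm sees only past seed sets and the number of nodes that each one influenced.

Their algorithm, COPS, uses first and second order marginal contributions and obtains a constant approximation in the stochastic block model. The analysis assumes that there are no inter-community edges, that each community is left unseeded with constant probability, and that the expected live degree in each community is bounded away from 1.

The evidence that some structure is necessary comes from Balkanski, Rubinstein, and Singer [BRS17]. They rule out ratios better than $2^{-\Omega(\sqrt{\log n})}$ for optimizing polynomial-size coverage functions from samples, and better than $n^{-1/5+\epsilon}$ for exponential-size ones. A coverage function is the influence function of a directed bipartite network in which only one side is seeded. Richer observations remove the difficulty: Zhang, Chen, Sun, and Zhang [ZCSZ21] obtain a constant ratio on all networks when samples record who is activated at each step.

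**Learning to influence undirected networks.** The networks of [BIS17] are undirected, and there the reduction from coverage fails. Two sets that share an element become connected, so each influences everything the other does. Could a constant ratio then hold on all undirected networks?

**Main result.** We show that it cannot, if seeds are restricted to a set of candidates as they are in the reduction from coverage. For product distributions with expected size $k$, no algorithm with polynomially many samples beats $k^{-1/2+\epsilon}$ (Theorem 7). This holds even when each node is influenced in only an $o(1)$ fraction of the samples. The exponent is exact: first and second order marginal contributions give $\Omega(k^{-1/2})$ on every undirected network, for bounded product distributions of expected size at most $k$ (Theorem 8).

To our knowledge, this is the first super-constant lower bound for undirected networks with non-ubiquitous seeds. It is also polynomial in the size of the network. It has two limitations. It needs nodes that are not candidates, whereas the analysis in [BIS17] lets every node be seeded (their DBLP experiment does restrict the solution). It also concerns realized cascade sizes, as in [BIS17], rather than the exact function values of [BRS17].

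### 1.1 Technical overview

Following [BRS17], we hide one good block of $k$ candidates among many bad ones. Here the bad blocks are about $\sqrt k$ communities, whose influence comes from a constant number of shared hubs. A node of the good block obtains a constant fraction of its influence privately. Seeding the whole good block is then about $\sqrt k$ times better than reaching every hub.

The first difficulty is that undirected hubs merge. Each of about $k^{3/2}$ community members must reach a hub with probability about $k^{-1/2}$. With direct edges, any two hubs would share about $\sqrt k$ neighbors. Instead, each hub touches few members and reaches the others through a nearly critical block model.

The second difficulty is that samples detect every inverse polynomial discrepancy, so the good block must imitate a community almost exactly. We compute the leading terms of the relevant moments by a diagram expansion in the tradition of [AN84, JL08]. We then cancel all lower order terms at once with a fixed point theorem. Deducing indistinguishability from matched moments is a standard technique, see for example [WY16].

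**Influence process.** A network has $n$ nodes, and each undirected edge is *live* independently with its own probability. The set $\mathrm{cc}(S)$ consists of the nodes connected to $S$ by live edges, and $f(S)=\mathbb E|\mathrm{cc}(S)|$. We write $a\leftrightarrow b$ if $b\in \mathrm{cc}(\{a\})$.

**The learning to influence model.** The algorithm knows a set $N$ of candidate nodes. It receives independent samples $(S,|\mathrm{cc}(S)|)$, where $S\subseteq N$ is drawn from $\mathcal D$ and the live edges are redrawn each time. It returns at most $k$ candidates and is compared with $\mathrm{OPT}=\max\{f(S):S\subseteq N,\ |S|\le k\}$. A product distribution is *bounded* if its marginals lie in $[1/\mathrm{poly}(n),1-1/\mathrm{poly}(n)]$.

## 2 The Construction

### 2.1 Description of the network

Fix $\delta\in(0,1/30]$ and an integer $d\ge2$. Asymptotic notation refers to $k\to\infty$, with constants depending on $\delta$ and $d$. Let $W$ be the power of two in $[k^4,2k^4)$, and let
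$$r=\lceil k^{1/2+\delta}\rceil,\qquad L=r^2/k,\qquad x=\sqrt{k/r},\qquad \alpha=x/k,\qquad q=x/r .$$
Then $L=\Theta(k^{2\delta})$ and $1/x=o(L^{-2})$. We repeatedly use the identities
$$\alpha=\frac q{x^2},\qquad \frac1r=\frac qx=k\alpha^2,\qquad k=\frac{x^3}q,\qquad \alpha q=\frac1{r^2},\qquad xq=rq^2=\frac k{r^2}=\frac1L. \tag{1}$$

Gaussian quadrature for the exponential and $\chi^2_1$ distributions gives distinct $y_1,\dots,y_d>0$, distinct $\xi_1,\dots,\xi_d>0$, and positive vectors $\gamma,\omega\in\mathbb R^d$ with
$$\sum_l\gamma_ly_l^m=m!\quad(0\le m\le d),\qquad \sum_l\omega_l\xi_l^m=(2m-3)!!\quad(1\le m\le d). \tag{2}$$
Here $(-1)!!=1$, and $\omega_l\xi_l$ are the quadrature weights for $\chi_1^2$. For $c\in\mathbb R^d$, let $M_m(c)=\sum_l c_ly_l^m$.

**Communities.** There are $r$ communities $C_1,\dots,C_r$, each with $k$ *members*. The inter-community and intra-community edge probabilities are
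$$p_{\rm out}=\frac{1-1/x}{xrk},\qquad p_{\rm in}=\frac{1-1/x}{k}+p_{\rm out}.$$
These communities are neither tight nor loose in the sense of [BIS17].

**Hubs and gates.** A *hub of type* $c\in\mathbb R_{>0}^d$ is a node with its own *gates*, one for each $(i,l)\in[r]\times[d]$. Gate $(i,l)$ is joined to the hub with probability $qc_l$, by an edge called a *link*. It is also joined to each member of $C_i$ with probability $\alpha y_l$, and we say that its community is $C_i$. There is one *main hub* of each type $c\in\Gamma=\{1,\dots,d+1\}^d$.

**The planted block.** There is a set $P$ of $k$ *planted nodes*. For each $h=(c,l,l')\in\Gamma\times[d]^2$ there is a *planted hub* of type $c+y_l\gamma$. It is joined to each planted node with probability $\xi_{l'}/r$.

**Prizes.** A *prize* is a clique of probability-one edges, attached to the network by a single edge. Every hub $h$ has a prize of size $tW$ for each $t\in[d]$. It is attached with probability $1/L$ if $h$ is a main hub, and $z_{h,t}/L^2$ if $h$ is planted. Every planted node has a *private prize* of size $W$, attached with probability $\kappa/(rL^2)$.

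**Noise.** The nodes above form the *core*. Outside the core are $k^3-rk$ *noise candidates*. Each has its own probability-one cliques of sizes $1,2,4,\dots,W$, and each clique is attached to it by one edge of probability $L^3/k$.

For large $k$, the network has $n\le k^8$ nodes. The parameters $z$ and $\kappa\in[0,1]$ are chosen in Section 4. Let $z^0_{h,t}=M_1(c)\gamma_l\omega_{l'}$ for $h=(c,l,l')$. We keep $z$ in a fixed closed ball $\mathcal B$ around $z^0$, contained in the positive orthant. All estimates are uniform in $z$ and $\kappa$.

### 2.2 Conditioning on the other communities

We compare seeds in $C_1$ with seeds in $P$, in the presence of further seeds $S'\subseteq U:=C_2\cup\dots\cup C_r$. Independently of the edges and of each other, let each $v\in U$ *mark* each gate $(i,l)$ of its community with probability $\alpha y_l$, and each member of $C_1$ with probability $p_{\rm out}$.

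For $K\subseteq U$ and a set $A$ disjoint from $K$, a core node is *reached* if a live path avoiding $K$ joins it to $A$ or to a node marked by $K$. Let $X(A,K)$ be the number of reached nodes.

Suppose $K$ is the set connected to $S'$ by live edges inside $U$. Given $K$, the edges from $K$ to $U\setminus K$ are dead, and the edges from $K$ that leave $U$ are distributed like marks. Hence for $A\subseteq C_1\cup P$, the conditional law of $|\mathrm{cc}(A\cup S')|$ is the law of $|K|+X(A,K)$.

We study the moments of $X$ through higher order marginal contributions. For a function $F$, let
$$\Delta F(A,T)=\sum_{A'\subseteq A,\ T'\subseteq T}(-1)^{|A'|+|T'|}F(A',T').$$
By Möbius inversion,
$$F(A,K)=\sum_{B\subseteq A,\ T\subseteq K}(-1)^{|B|+|T|}\Delta F(B,T). \tag{3}$$
The *profile* of $T\subseteq U$ is the multiset $\{m_1,\dots,m_g\}$ of the sizes of its nonempty intersections with communities. Let $\sigma(T)=q^g\alpha^{|T|}$.

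## 3 Higher Order Marginal Contributions Near Criticality

**Overview of analysis.** A nonzero marginal contribution is witnessed by a live subgraph with boundedly many branch points (Lemma 1). We bound the total probability of these subgraphs by summing over walks (Lemmas 2 and 3). A few explicit trees dominate, and they give the leading terms (Lemma 4).

We treat each prize as one node, weighted by its size. Throughout this section, $A$ is a set of members or a set of planted nodes, $T\subseteq U$, no community meets both $A$ and $T$, and $|A|,|T|\le4d$. The set $Z$ consists of between 1 and $d$ core nodes, called *terminals*.

A *route* is a simple live path, possibly of length zero, that starts in $A$ or at a node marked by $T$ and ends in $Z$. It *uses* the nodes lying on it and the nodes of $T$ that mark its first node.

**Definition.** A *diagram* for $(A,T,Z)$ is a subgraph $H$ of the core, together with at most $9d$ marks made by nodes of $T$ on nodes of $H$. Its *sources* are the nodes of $A$ and the marked nodes. We require:

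- (D1) $H$ contains $A\cup Z$, and each node of $T$ lies in $H$ or makes one of the marks.
- (D2) Each component of $H$ contains a source and a terminal.
- (D3) At least two edges of $H$ leave each nonempty set of its nodes that contains no source and no terminal.
- (D4) $H$ is a union of at most $9d$ paths, each meeting the earlier ones only at its endpoints.

A diagram is *open* if its edges are live and its marks are present. Its *weight* is the probability that it is open, multiplied by $1/W$ for each terminal that is not a prize.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *If every node of $A\cup T\cup Z$ is used by a route, then some diagram for $(A,T,Z)$ is open.*

Let $\psi(v)=1$ for a member and $\psi(v)=xy_l$ for a gate $(i,l)$. The weight of a walk is the product of its edge probabilities. We also let a walk stay at a member for one step, with weight $p_{\rm in}$.

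**Lemma 2.** *For members or gates $v,v'$, the walks of positive length from $v$ to $v'$ through members and gates have total weight*
$$(1+o(1))\,\psi(v)\psi(v')\left(\alpha\,\mathbf 1[v,v'\text{ have the same community}]+r^{-2}\right).$$
*The same holds for walks whose interior nodes are all members.*

We now describe the dominant diagrams. A *role* of a node of $T$ is either lying in $H$ or making one mark. A community is *attached* to a hub $h$ if all its nodes in $T$ mark the same gate, and that gate is a leaf of $H$ linked to $h$.

A diagram is *leading* if $Z$ is a single prize, each node of $T$ has exactly one role, and $H$ is a tree of one of the following kinds.

1. $A\subseteq C_1$ and the prize hangs from a main hub $h$. A link at $h$ continues as a path of members and gates, which ends at the root of a subdivided binary tree with leaf set $A$. Some communities have their nodes of $T$ in the interior of this path, one community after another. The other communities meeting $T$ are attached to $h$.
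2. $A\subseteq P$ and the prize hangs from a planted hub $h$. Every node of $A$ is adjacent to $h$, and every community meeting $T$ is attached to $h$.
3. $A=\{a\}\subseteq P$, $T=\emptyset$, and $H$ is the edge from $a$ to its private prize.

Suppose $1\le m=|A|\le d$, $|T|\le d$, and $A\subseteq C_1$ or $A\subseteq P$. We call such a pair $(A,T)$ *small* and put $\rho=\sigma(T)r^{-m}L^{-2}$. Each prize receives a coefficient $\lambda$. If $A\subseteq C_1$, each prize of the main hub $c$ receives
$$\lambda=(2m-3)!!\,M_1(c)\sum_{J\subseteq[g]}|J|!\prod_{i\in J}m_i!\prod_{i\notin J}M_{m_i}(c). \tag{4}$$
If $A\subseteq P$, prize $t$ of the planted hub $h=(c,l,l')$ receives
$$\lambda=z_{h,t}\,\xi_{l'}^m\prod_{i=1}^gM_{m_i}(c+y_l\gamma). \tag{5}$$
If $A=\{a\}\subseteq P$ and $T=\emptyset$, the private prize of $a$ also receives $\lambda=\kappa$. All other coefficients are zero.

**Lemma 3.** *The total weight of the diagrams for $(A,T,Z)$, summed over all $Z$, is $O(\sigma(T)r^{-|A|})$. If $(A,T)$ is small, it is at most $\left(\sum_{\rm prizes}\lambda+o(1)\right)\rho$.*

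*Proof.* **Skeletons.** Keep the following nodes of $H$ as *vertices*: sources, terminals, hubs, planted nodes, nodes of $T$, nodes of degree at least 3, and gates whose link is in $H$. By (D3), every other node is a member or gate of degree 2. So $H$ consists of links, edges at planted nodes and prizes, and *lines*, which are paths of members and gates joining two vertices. By (D4), there are $O(1)$ vertices and lines.

Sum over the realizations of each line using Lemma 2. Expand its two terms, calling the line *short* for the term $\alpha$ and *long* for the term $r^{-2}$. This leaves $O(1)$ abstract labelled skeletons, each to be summed over the locations of its vertices.

**Cells.** A *cell* is a connected component of the member and gate vertices under short lines. Its vertices share a community. Its *external ends* are its links and its ends of long lines. Let
$$\nu=(\text{cyclomatic number})+(\text{number of external ends})+(\text{number of gates})$$
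for the cell.

We charge the cell as follows, using (1). Each short line costs $q/x^2$, each long end $q/x$, and each link $O(q)$. Each end of a line at a gate brings a factor $O(x)$. Given the community, a gate has $O(1)$ locations and a member outside $A\cup T$ has $k=x^3/q$ locations. The number of short lines is the number of vertices, minus one, plus the cyclomatic number. Up to a constant, a cell in a given community therefore contributes
$$q^{\nu-1}\prod_{\text{members }v\in A\cup T}q\,x^{-\deg v}\prod_{\text{other members }v}x^{3-\deg v}. \tag{6}$$

**All terminals are prizes.** In this case (D2) and (D3) give the following factors, up to constants.

- A member in $A$ has degree at least 1 and contributes at most $1/r$.
- A node of $T$ in $H$ has degree at least 2 and contributes at most $\alpha$. A mark on a gate contributes $\alpha$.
- A marked member has degree at least 1. Since $p_{\rm out}\le\alpha q/x^3$, each mark on a member contributes at most $\alpha q/x$, after absorbing any factor $x^{3-\deg v}$ of that member.
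- Every other member vertex has degree at least 3 and contributes at most 1.
- Each edge at a planted node has probability $O(1/r)$. A planted node in $A$ thus contributes at most $1/r$. Any other planted node has degree at least 2 and contributes at most $k/r^2=1/L$.
- A prize of a main hub contributes $1/L$. Any other prize contributes a further $1/L^2$.

The factor $q^{\nu-1}$ and the choice of community depend on the type of the cell.

| Type | The cell contains | Choices of community | Least $\nu$ | Factor at most |
|---|---|---|---|---|
| (a) | a node of $T$ or a marked gate | 1 | 2 | $q$ |
| (b) | a node of $A$ or a marked member | 1 | 1 | $1$ |
| (c) | none of these | $r$ | 3 | $rq^2=1/L$ |

To verify the bounds on $\nu$, note that a cell with a source has an external end by (D2), and a cell without one has two by (D3). This settles type (b). It also settles type (a), where the only possible sources are gates. If a type (c) cell has no gate and no cycle, it is a tree of vertices of degree at least 3, so it has at least three external ends.

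Every community meeting $T$ supplies a factor $q$, through a type (a) cell or a mark on a member. Every node of $T$ supplies a factor $\alpha$. The product is therefore $O(\sigma(T)r^{-|A|})$.

**Other terminals.** A terminal that is not a prize invalidates only the bounds for its own vertex and its own cell. The loss is at most $x^3q^{-3}=r^3$. Since $r^3/W\le k^{-2}$, these skeletons contribute $o(\sigma(T)r^{-|A|}L^{-2})$. This proves the first claim.

**The dominant skeletons.** Let $(A,T)$ be small. Each of the following costs an extra factor $O(1/x)=o(L^{-2})$, so we may exclude it:

- a marked member, or a node of $T$ with two roles;
- two type (a) cells in one community;
- a degree or a value of $\nu$ larger than the minimum used above.

A type (b) cell is now a binary tree with leaves in $A$ and one long end. A type (a) cell without a marked gate is a path through nodes of $T$ with two long ends. A type (a) cell with a marked gate has one external end, and if that end is a link then the cell is the gate alone. A type (c) cell with a link is a lone gate with a link and a long end, which we call an *exit*. Thus every link belongs to an exit or to a marked gate that is a leaf.

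Suppose $A\subseteq C_1$. A path from $A$ to a prize passes through an exit, and the exit and the prize already cost $L^{-2}$. Unless the skeleton contributes $o(\rho)$, it has just one prize, which is at a main hub, no other type (c) cell, and no planted node. It is connected by (D2), so it has only one hub. The cells without links have at most two long ends each, so they form a chain starting at the exit. The chain must end in a binary tree containing all of $A$. This is the skeleton of a leading diagram of the first kind.

We evaluate these skeletons, up to a factor $1+o(1)$, for a fixed prize of the hub $c$.

- The $(2m-3)!!$ binary trees each give $k^{m-1}\alpha^{2m-2}=r^{1-m}$.
- A set $J$ of communities on the chain has $|J|!$ orders. Each $i\in J$ gives $m_i!\,\alpha^{m_i-1}r^{-2}=m_i!\,q\alpha^{m_i}$.
- Each $i\notin J$ gives $\sum_lqc_l(\alpha y_l)^{m_i}=q\alpha^{m_i}M_{m_i}(c)$.
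- The exit and the remaining long line give $r\sum_lqc_l\cdot xy_l\,r^{-2}=M_1(c)/(rL)$.
- The prize gives $1/L$.

The total is $\lambda\rho$, with $\lambda$ as in (4).

Suppose $A\subseteq P$. If all prizes are at main hubs, a path from a planted hub to a main hub uses two exits, and the contribution is $O(\rho/L)$. Otherwise one prize already costs $L^{-2}$. We may then exclude further prizes, exits, and planted nodes outside $A$. The nodes of $A$ have degree 1, so only leading diagrams of the second and third kinds remain. Multiplying their edge and mark probabilities gives $\lambda\rho$ for each prize. ∎

**Lemma 4.** *If $(A,T)$ is small and $1\le j\le d$, then*
$$-\frac{\mathbb E\,\Delta (X^j)(A,T)}{W^j\rho}=\sum_{\rm prizes}\Big(\frac{\text{size}}W\Big)^j\lambda+o(1).$$

*Proof.* We first show that the leading diagrams ending at a given prize have weight at least $(\lambda-o(1))\rho$. For $A\subseteq P$ this is the last computation above.

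For $A\subseteq C_1$, take the skeletons just evaluated, with the exit in a community that does not meet $T$. Forget the labels short and long. Let the branch points be arbitrary members, and realize the lines by walks through members. By Lemma 2 the total weight is at least $(\lambda-o(1))\rho$.

The step weights from a member to all members sum to $1-x^{-2}$. Walks longer than $x^2L^{1/4}$ therefore have superpolynomially small total weight, and we discard them. Now fix the lengths of the walks and the community of every position. This fixes the weight. Among the choices of members for these positions, a fraction $1-O(x^4L^{1/2}/k)=1-O(L^{-1/2})$ repeats no node and avoids $A\cup T$. These choices give distinct leading diagrams.

Together with Lemma 3, this shows that the leading diagrams of each prize have weight $(\lambda+o(1))\rho$, and that all other diagrams together have weight $o(\rho)$.

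Let $I_Z(A',T')$ indicate that all of $Z$ is reached. Let $N_Z$ and $N'_Z$ count the open leading and non-leading diagrams for $(A,T,Z)$. We claim that in every outcome
$$|\Delta I_Z(A,T)+N_Z|=O(N'_Z). \tag{7}$$
If $\Delta I_Z(A,T)\ne0$, then $I_Z$ depends on each element of $A\cup T$ and is not identically zero. So every node of $A\cup T\cup Z$ is used by a route, and some diagram is open by Lemma 1.

Consider an open leading diagram $H$. If the first node of some route carries a mark from $T$ that is absent from the diagram, add that mark and the segment of the route up to $H$. Otherwise, if some route leaves $H$, add one of its excursions from $H$. Either operation gives an open non-leading diagram, since it creates a second role or a cycle. Each diagram contains $O(1)$ leading diagrams, so $O(N'_Z)$ open leading diagrams can be extended in this way.

If neither operation applies, then $H$ is the only open leading diagram and it determines $I_Z$. Writing $T^*$ for the nodes of $T$ that make marks in it,
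$$I_Z(A',T')=\mathbf 1[T'\cap T^*\neq\emptyset]+\mathbf 1[A'\ne\emptyset]\,\mathbf 1[T'=\emptyset].$$
Since $A\neq\emptyset$, this gives $\Delta I_Z(A,T)=-1$. As $\Delta I_Z=O(1)$ always, (7) follows.

Finally, expand $(X/W)^j$ as a linear combination of the indicators $I_Z$. A single prize has coefficient $(\text{size}/W)^j$. A set $Z$ with $i$ terminals that are not prizes has coefficient $O(W^{-i})$. Taking expectations in (7) and summing over $Z$ proves the lemma. ∎

## 4 The Lower Bound

We first tune the prizes so that the planted block and a community have exactly the same low order marginal contributions.

**Lemma 5.** *There is a constant $\kappa>0$ such that, for all large $k$, some $z\in\mathcal B$ satisfies*
$$\mathbb E\,\Delta (X^j)(A,T)=\mathbb E\,\Delta (X^j)(A',T)$$
*whenever $1\le j\le d$, $A\subseteq C_1$, $A'\subseteq P$, $|A|=|A'|\le d$, and $|T|\le d$.*

*Proof.* The case $A=\emptyset$ is trivial. Otherwise, by symmetry, there is one equation for each choice of $j$, $m=|A|$, and the profile of $T$. Define a linear map $\Phi$, independent of $k$, with one coordinate per equation:
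$$\Phi(z)=\sum_{h=(c,l,l')}\ \sum_{t=1}^dz_{h,t}\,t^j\,\xi_{l'}^m\prod_{i=1}^gM_{m_i}(c+y_l\gamma).$$
By (2), $M_{m_i}(c+y_l\gamma)=M_{m_i}(c)+y_l\,m_i!$. Expanding the product and using (2) again,
$$\sum_l\gamma_l\prod_iM_{m_i}(c+y_l\gamma)=\sum_{J\subseteq[g]}|J|!\prod_{i\in J}m_i!\prod_{i\notin J}M_{m_i}(c).$$
Comparing with (4), the main term of Lemma 4 for $A\subseteq C_1$ is $\Phi(z^0)$. For $A'\subseteq P$ it is $\Phi(z)+\kappa u$, where $u$ indicates the coordinates with $m=1$ and $T=\emptyset$. The equations thus read
$$\Phi(z-z^0)+\kappa u+\eta(z)=0,$$
where $\eta$ is a polynomial map that tends to zero uniformly on $\mathcal B$.

The map $\Phi$ is surjective, even using only the hubs with $l=1$. Indeed, the functions $t\mapsto t^j$ are linearly independent on $[d]$, and so are the functions $l'\mapsto\xi_{l'}^m$. By Vandermonde, $M_1(c+y_1\gamma),\dots,M_d(c+y_1\gamma)$ are affine coordinates for $c$. Distinct profiles give distinct monomials of degree at most $d$ in these coordinates. Such polynomials remain linearly independent on the grid $\Gamma$. The rows of $\Phi$ are tensor products of these three independent families.

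Let $\Psi$ be a linear right inverse of $\Phi$. Choose $\kappa\in(0,1]$ so that $\kappa\|\Psi u\|$ is at most half the radius of $\mathcal B$. For large $k$, the continuous map $z\mapsto z^0-\Psi(\kappa u+\eta(z))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which solves the equations. ∎

**Lemma 6.** *For every integer $s\ge1$ there is a $d$ such that the following holds for all large $k$, with $z$ and $\kappa$ from Lemma 5. Let $A\subseteq C_1$, $A'\subseteq P$ and $S'\subseteq U$ satisfy $|A|=|A'|\le s$ and $|S'|\le s$. Let $S''$ consist of at least $k/3$ noise candidates. Then $|\mathrm{cc}(A\cup S'\cup S'')|$ and $|\mathrm{cc}(A'\cup S'\cup S'')|$ are within total variation distance $k^{-s}$.*

*Proof.* Take $d>(5s+8)/(2\delta)$. Condition on the set $K$ of Section 2.2, and let
$$\mathrm{err}(K)=\sum_{T\subseteq K,\ d<|T|\le4d}\sigma(T).$$

**Moments.** Fix $1\le j\le d$. Apply (3) to $X^j$ and keep only the terms with $|T|\le d$. By Lemma 5, the truncated sums for $A$ and $A'$ have equal expectations.

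We bound the truncation error for each $I_Z$, assuming $I_Z$ is not identically zero. Let $K_Z$ be the set of nodes of $K$ used by routes for $(A,K,Z)$. The function $I_Z$ does not depend on the rest of $K$. So the error is zero if $|K_Z|\le d$, and otherwise it is $O(|K_Z|^d)=O\big(\binom{|K_Z|}{d+1}\big)$.

Given a $(d+1)$-subset of $K_Z$, choose a route for each of its nodes and for each terminal. For every chosen route that does not start in $A$, add to the subset a node of $K$ marking its start. This gives a set $T$ with $d<|T|\le3d+2\le 4d$. By Lemma 1, a diagram for $(B,T,Z)$ is open for some $B\subseteq A$. Each $T$ arises from $O(1)$ subsets. The same argument applies to $A'$, so the first claim of Lemma 3 gives
$$\big|\mathbb EX(A,K)^j-\mathbb EX(A',K)^j\big|=O\big(W^j\,\mathrm{err}(K)\big). \tag{8}$$

Both $(d+1)$th moments are $O(W^{d+1})$. Indeed, $X/W$ is at most a constant plus the number of planted nodes that have both a live hub edge and a live prize edge. That number is binomial with mean $o(1)$.

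**Smoothing.** We compare the characteristic functions of the two cascade sizes at $\theta\in[-\pi,\pi]$. If $|\theta|\le1/(LW)$, then by Taylor's theorem and (8) they differ by $O(\mathrm{err}(K)+L^{-d})$.

If $|\theta|>1/(LW)$, some power of two $w\le W$ has $w|\theta|\in[1/L,\pi]$. Each of the at least $k/3$ noise seeds independently adds $w$ to the cascade with probability $L^3/k$. Both characteristic functions then have modulus at most $\exp(-\Omega(L^3(1-\cos w\theta)))=e^{-\Omega(L)}$.

By Fourier inversion, the conditional total variation distance is $O(n(\mathrm{err}(K)+L^{-d}))$.

**Averaging over $K$.** If $T\subseteq K$, every node of $T$ has a live path to $S'$. By Lemma 1, a diagram for $(T,\emptyset,Z)$ is then open for some $Z\subseteq S'$. Lemma 3 gives $\Pr[T\subseteq K]=O(W^sr^{-|T|})$. At most $r^gk^{|T|}$ sets have a given profile, and
$$r^gk^{|T|}\,\sigma(T)\,r^{-|T|}=x^gq^{|T|}\le L^{-|T|}.$$
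Hence $\mathbb E\,\mathrm{err}(K)=O(W^sL^{-d})$. The distance is $O(k^{8+4s-2\delta d})$, which is at most $k^{-s}$ for large $k$. ∎

We can now hide the planted block among the communities.

**Theorem 7.** *Fix $\epsilon,b>0$, and let $k$ be sufficiently large. Let $|N|=k^3$, and let $\mathcal D$ be any product distribution on subsets of $N$ with expected size $k$. For every algorithm using at most $k^b$ samples, there is an undirected network with candidate set $N$ and at most $k^8$ nodes on which its output $\hat S$ satisfies*
$$\mathbb Ef(\hat S)\le k^{-1/2+\epsilon}\cdot\mathrm{OPT}.$$
*The same holds for any $\mathcal D$ supported on sets of size between $k/2$ and $2k$. If all marginals of $\mathcal D$ equal $k/|N|$, each node of this network is influenced in a sample with probability $o(1)$.*

*Proof.* Let $\delta=\min(\epsilon/12,1/30)$. Choose $s$ with $k^b(2r/k)^s=o(1/k)$, and take the network of Lemma 6.

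Let $\phi$ be a uniformly random bijection from $N$ to the members and noise candidates. In instance $(\phi,0)$, the candidates are placed according to $\phi$. In instance $(\phi,i)$, for $i\in[r]$, the candidates in $\phi^{-1}(C_i)$ are placed on $P$ instead, by a fixed bijection from $C_i$ to $P$.

A sample has between $k/2$ and $2k$ seeds, except with probability $e^{-\Omega(k)}$. For such a set, $\phi$ sends more than $s$ seeds to members with probability at most $(2k\cdot rk/k^3)^s=(2r/k)^s$. Outside these events Lemma 6 applies, with $C_i$ in place of $C_1$ by symmetry. So the joint law of $\phi$ and all the samples differs between instances $i$ and $0$ by $o(1/k)$ in total variation.

In instance $0$, some $i$ has $\mathbb E|\hat S\cap\phi^{-1}(C_i)|\le k/r$. Hence there is a fixed $\phi$ such that, in instance $(\phi,i)$, the output contains at most $k/r+1$ planted nodes in expectation. We bound its expected influence in three parts.

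- The private prizes of the chosen nodes contribute at most $(k/r+1)\kappa W/(rL^2)=O(W)$.
- The other private prizes contribute $O(Wk/r^2)=O(W)$, and the rest of the core has $O(W)$ nodes.
- The noise contributes $O(WL^3)$.

On the other hand, $\mathrm{OPT}\ge f(P)\ge k\kappa W/(rL^2)=\kappa Wx^2/L^2$. The ratio is $O(L^5/x^2)=O(k^{-1/2+11\delta})$, which is at most $k^{-1/2+\epsilon}$ for large $k$.

With marginals $k/|N|$, the core contains a seed with probability at most $r/k$, and each noise component contains one with probability $k^{-2}$. This proves the last statement. ∎

## 5 A Matching Algorithm

To show that the exponent in Theorem 7 cannot be improved, we use the same statistics as COPS. Let $p_a=\Pr[a\in S]$ for $S\sim\mathcal D$. The first order marginal contribution $v(a)$ is the expectation of $f(S\cup\{a\})-f(S)$ given $a\notin S$. The second order contribution $v_b(a)$ also conditions on $b\in S$. Define
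$$\bar w(a,b)=\sum_u\Pr[u\leftrightarrow a,\ u\leftrightarrow b,\ u\notin\mathrm{cc}(S)].$$
This is a Gram matrix, so it is positive semidefinite. For product distributions, $\bar w(a,a)=(1-p_a)v(a)$ and $\bar w(a,b)=(1-p_a)(v(a)-v_b(a))$ for $a\neq b$. The algorithm has three steps.

1. Maximize the concave function $Q(t)=\sum_at_a\bar w(a,a)-\sum_{a,b}t_at_b\bar w(a,b)$ over $t\in[0,1]^N$ with $\sum_at_a\le k$.
2. Start from the seed set of a fresh sample, as in [ZCSZ21], and add each $a$ independently with probability $t_a$.
3. Keep each resulting node independently with probability $1/4$. Return the first $k$ survivors in a fixed order.

The analysis is a short consequence of percolation inequalities of Gladkov [Gla24] and of Kozma and Nitzan [KN24]. It appears in Appendix B.

**Theorem 8.** *For every undirected network, every candidate set, and every bounded product distribution with expected size at most $k$, this algorithm obtains expected influence $\Omega(\mathrm{OPT}/\sqrt k)$, using $\mathrm{poly}(n)$ time and samples.*

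Theorem 8 includes the case where every node is a candidate. Theorem 7 does not, because the algorithm could then seed the prizes themselves.

## A Deferred Proofs for Section 3

*Proof of Lemma 1.* Start with $H$ empty and process the nodes $v\in A\cup T\cup Z$ in turn. Take a route using $v$. Let $v'=v$ if $v$ lies on the route, and otherwise let $v'$ be its first node.

If $v'\notin H$, follow the route from $v'$ in both directions until it meets $H$ or ends, and add this path to $H$. If $v'\ne v$, record the mark of $v$ on $v'$. If $v'=v$ and the first node of the route is now in $H$ but not in $A$, record one mark from $T$ on that node.

Each step adds at most one path and one mark, so (D1) and (D4) hold. A path disjoint from the earlier ones is a whole route, which gives (D2). For (D3), take a set with no source or terminal, and the first added path that meets it. Each endpoint of this path is an earlier node, a source, or a terminal, so it lies outside the set. The path therefore enters and leaves the set by two different edges. ∎

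*Proof of Lemma 2.* Let $\Pi_1$ be the matrix on members that averages within each community, and let $\Pi_2$ average over all members. The matrix of steps between members is
$$R=(1-1/x)\,\Pi_1+x^{-1}(1-1/x)\,\Pi_2 .$$
Allowing a step to pass through a gate adds a multiple of $\Pi_1$ with coefficient $O(k\alpha^2)=O(1/r)=o(x^{-2})$.

With or without this term, $R$ has eigenvalue $1-(1+o(1))/x$ on the range of $\Pi_1-\Pi_2$, and $1-(1+o(1))/x^2$ on the range of $\Pi_2$. Its other eigenvalues are zero. Hence
$$\sum_{i\ge1}R^i=(1+o(1))\,x\,\Pi_1+(1+o(1))\,x^2\,\Pi_2 .$$
Since $x/k=\alpha$ and $x^2/(rk)=r^{-2}$, this proves the claim for members.

If an endpoint is a gate, we sum over the adjacent member of the walk. This multiplies the weight by $k\alpha y_l=xy_l$. The walks that contain just one member change the short term by a relative $O(1/x)$. ∎

## B Deferred Proof for Section 5

We use two facts about independent bond percolation on a finite graph. Write $\tau(a,b)=\Pr[a\leftrightarrow b]$. First, by [Gla24, Theorem 1.1],
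$$\Pr[u\leftrightarrow a,\ u\leftrightarrow b]^2\le8\,\tau(a,b)\,\tau(u,a)\,\tau(u,b). \tag{9}$$
This is trivial when two of the nodes coincide.

Second, connectivity partitions any node set $T$ into classes. For $Y\subseteq T$, let $\varphi_u(Y)=\Pr[u\leftrightarrow Y\mid Y\not\leftrightarrow T\setminus Y]$. Lemmas 1 and 2 of [KN24], which rest on [BHK06], give
$$\Pr[u\leftrightarrow Y\mid Y\text{ is a class}]\ge\varphi_u(Y)\ge\sum_{b\in Y}\varphi_u(\{b\}).$$
Consequently
$$\Pr[u\leftrightarrow Y,\ Y\text{ is a class}]\ge\Pr[Y\text{ is a class}]\sum_{b\in Y}\Pr[u\leftrightarrow b,\ b\not\leftrightarrow T\setminus\{b\}]. \tag{10}$$
By continuity in the edge probabilities, (10) also holds when a conditioning event has probability zero.

*Proof of Theorem 8.* Let $\beta=\mathrm{OPT}/(2k)$, and let $T\subseteq N$ maximize $f(T)-\beta|T|$ subject to $|T|\le k$. Then $f(T)-f(T\setminus\{b\})\ge\beta$ for all $b\in T$. Also $F:=\sum_{a\in T}f(\{a\})\ge f(T)\ge\mathrm{OPT}/2$.

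Summing (10) over all nodes $u$ and all $Y\ni a$ gives $f(\{a\})\ge\beta\sum_{b\in T}\tau(a,b)$. Let $w(a,b)=\sum_u\Pr[u\leftrightarrow a,\ u\leftrightarrow b]$ and $\zeta=\sqrt{\beta/(8F)}\le1$. By (9) and two applications of Cauchy–Schwarz,
$$\sum_{a,b\in T}w(a,b)\le\sum_{a,b\in T}\sqrt{8\tau(a,b)f(\{a\})f(\{b\})}\le F\sqrt{8F/\beta}=F/\zeta .$$

Let $\mu=\mathbb E_{S\sim\mathcal D}f(S)$. Applying Cauchy–Schwarz once more,
$$F-\sum_{a\in T}\bar w(a,a)=\sum_u\mathbb E\big[\,|\mathrm{cc}(\{u\})\cap T|\cdot\mathbf 1[u\in\mathrm{cc}(S)]\,\big]\le\sqrt{\mu F/\zeta}.$$
If $\mu\le\zeta F/4$, the right side is at most $F/2$. Since $\bar w\le w$ entrywise, the vector $t=(\zeta/4)\mathbf 1_T$ then has $Q(t)\ge\zeta F/8-\zeta F/16$. If $\mu>\zeta F/4$, take $t=0$. In both cases
$$\mu+\max_tQ(t)\ge\zeta F/16=\Omega(\mathrm{OPT}/\sqrt k).$$

By Bonferroni's inequality, the set formed in step 2 has expected influence at least $\mu+Q(t)$. It has a product distribution with expected size at most $2k$. By submodularity, thinning it loses a factor of at most 4.

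After thinning, Markov's inequality shows that each node has fewer than $k$ surviving predecessors with probability at least $1/2$. This event and the node's marginal contribution to its predecessors are both decreasing in the set of predecessors. By Harris's inequality, truncating to $k$ nodes loses a further factor of at most 2.

Finally, polynomially many samples estimate $p_a$, $v(a)$ and $v_b(a)$ to any inverse polynomial accuracy, by Hoeffding's inequality (see [BIS17, Appendix B]). We symmetrize the estimate of $\bar w$, project it onto the positive semidefinite cone, and solve step 1 with the result. This loses an arbitrarily small inverse polynomial additive term, which is negligible since $\mathrm{OPT}\ge1$. ∎
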